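# A Short Convergence Proof for the QSDP Algorithm with Dikin-Type and Newton Centering Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nie and Yuan proved that their predictor–corrector algorithm for convex quadratic semi-definite programming (QSDP) stops after $O(\sqrt n\log(1/\varepsilon))$ iterations. Here the starting point is strictly feasible, the line search parameter is fixed, and the initial potential enters the bound as an additive term. This note gives a short, self-contained proof for the same algorithm with the same parameters. After one normalization, both kinds of step are handled by the same descent estimate and the same trial step-length. Their rates of descent are at least $r\sqrt{K_0}$ and $1-r$, where $r^{-2}$ is the ratio of the extreme eigenvalues of $XS$ and $K_0$ is the switching threshold. The step selected by the algorithm therefore always has rate at least $1/2$.

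**Keywords:** quadratic semi-definite programming, potential reduction, Dikin-type step, Newton centering step, iteration bound

**AMS subject classification:** 90C22, 90C51, 65K05

## 1. Introduction

Quadratic semi-definite programming extends semi-definite programming (SDP) by allowing a convex quadratic objective. Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices, with inner product $\langle A,B\rangle=\operatorname{Tr}(AB)$ and Frobenius norm $\|\cdot\|$. For $C,A_i\in\mathcal S^n$, the problem is

$$
\text{(QSDP)}\qquad \min\ \langle C,X\rangle+\tfrac12\langle\varphi(X),X\rangle\quad\text{s.t.}\quad \langle A_i,X\rangle=b_i\ \ (1\le i\le m),\quad X\succeq0. \tag{1.1}
$$

A triple $(X,y,S)$ is called *strictly feasible* if

$$
\langle A_i,X\rangle=b_i\ \ (1\le i\le m),\qquad \sum_{i=1}^m y_iA_i+S=C+\varphi(X),\qquad X,S\succ0. \tag{1.2}
$$

We need only the following hypothesis.

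**Assumption 1.** The map $\varphi:\mathcal S^n\to\mathcal S^n$ is linear, $\langle\varphi(Z),Z\rangle\ge0$ for all $Z\in\mathcal S^n$, and a strictly feasible triple $(X_0,y_0,S_0)$ is given.

The aim is to make the duality gap $\langle X,S\rangle$ small. Progress is measured by the potential function of Tanabe [10] and Todd and Ye [11],

$$
\Psi(X,S)=(n+\rho)\log\langle X,S\rangle-\log\det X-\log\det S. \tag{1.3}
$$

The arithmetic–geometric mean inequality for the eigenvalues of $XS$ gives

$$
\Psi(X,S)\ge\rho\log\langle X,S\rangle+n\log n. \tag{1.4}
$$

Nie and Yuan studied potential reduction for (QSDP) in [8,9]. The algorithm of [9] takes a Dikin-type step near the central path and a Newton centering step elsewhere. Its parameters, which we keep, are

$$
K_0=\frac{7+3\sqrt5}{2},\qquad \rho=\sqrt{K_0n},\qquad 0<\eta<1, \tag{1.5}
$$

where $\eta$ is a constant that restricts the line search. All we use about $K_0$ is that $4<K_0<9$.

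The primal–dual Dikin-type direction is due to Jansen, Roos and Terlaky [3]. Mizuno and Nagasawa [6] had earlier combined affine-scaling and centering steps in a potential reduction method. For related methods in linear SDP, see de Klerk [1] and de Klerk, Roos and Terlaky [2].

The main result of [9], its Theorem 11, is the $O(\sqrt n\log(1/\varepsilon))$ iteration bound. The proof there uses two measures of centrality, a comparison between two local norms, and two estimates quoted from Jiang [4]. It then optimizes the step-length separately for each kind of step.

The proof below needs none of these. It normalizes the step by the smallest eigenvalue of the scaled iterate. This device and the resulting form of the descent estimate come from Kojima, Mizuno and Yoshise [5]; see Nesterov and Todd [7] for the conic setting. Their potential reduction direction is built from the gradient of $\Psi$, so their theorems do not cover the two directions used here. Our contribution is to apply the device to both directions at once, and to bound both rates of descent directly by the eigenvalue ratio that the algorithm tests.

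Section 2 fixes the scaling. Section 3 proves the descent estimate and applies it to the Dikin-type step, and section 4 applies it to the Newton centering step. Section 5 states the algorithm and proves the iteration bound. Section 6 checks that the search direction and the step-length exist.

## 2. Scaling and the deviation from the central path

Fix a strictly feasible triple and put $\mu=\langle X,S\rangle/n$. The Nesterov–Todd matrix [7]

$$
W=X^{1/2}(X^{1/2}SX^{1/2})^{-1/2}X^{1/2}
$$

satisfies $WSW=X$, so we may define

$$
U=W^{-1/2}XW^{-1/2}=W^{1/2}SW^{1/2},\qquad V=U/\sqrt\mu. \tag{2.1}
$$

Let $0<v_1\le\dots\le v_n$ be the eigenvalues of $V$, and let $r=v_1/v_n$. Since $V^2$ is similar to $XS/\mu$,

$$
\|V\|^2=n,\qquad v_1\le1,\qquad \mathcal K(XS):=\frac{\lambda_{\max}(XS)}{\lambda_{\min}(XS)}=r^{-2}. \tag{2.2}
$$

The central path $XS=\mu I$ is the case $r=1$.

A search direction $(\Delta X,\Delta y,\Delta S)$, with $\Delta X,\Delta S\in\mathcal S^n$, is a solution of

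$$
\langle A_i,\Delta X\rangle=0\ \ (1\le i\le m),\qquad \sum_{i=1}^m\Delta y_iA_i+\Delta S=\varphi(\Delta X),\qquad \mathrm dX+\mathrm dS=R, \tag{2.3}
$$

where $\mathrm dX=W^{-1/2}\Delta XW^{-1/2}$, $\mathrm dS=W^{1/2}\Delta SW^{1/2}$, and $R\in\mathcal S^n$ depends on the kind of step. Moving along such a direction preserves the equations in (1.2). Moreover,

$$
\langle\mathrm dX,\mathrm dS\rangle=\langle\Delta X,\Delta S\rangle=\langle\Delta X,\varphi(\Delta X)\rangle\ge0. \tag{2.4}
$$

Write $X(\alpha)=X+\alpha\Delta X$ and $S(\alpha)=S+\alpha\Delta S$. The line search runs over the closed interval

$$
J=\{\alpha\in\mathbb R:\ X(\alpha)\succeq(1-\eta)X,\ \ S(\alpha)\succeq(1-\eta)S\}. \tag{2.5}
$$

Equivalently, $\alpha\in J$ means that $\alpha\lambda\ge-\eta$ for every eigenvalue $\lambda$ of $X^{-1/2}\Delta XX^{-1/2}$ or $S^{-1/2}\Delta SS^{-1/2}$. So $J$ is exactly the interval $[a_1,a_2]$ of [9, Algorithm 10].

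## 3. A descent estimate and the Dikin-type step

The gradient of $\Psi$ at $(V,V)$, with respect to either argument, is

$$
G=\Big(1+\frac\rho n\Big)V-V^{-1}. \tag{3.1}
$$

Define the *rate* of a nonzero matrix $E\in\mathcal S^n$ by

$$
\sigma(E)=v_1\frac{\langle G,E\rangle}{\|E\|}. \tag{3.2}
$$

Throughout, $t=\min\{\eta,1/8\}$ and $\xi=t/4$.

**Lemma 2.** *If $R$ in (2.3) is a negative multiple of $E$ and $\sigma(E)\ge1/2$, then some $\alpha\in J$ satisfies*

$$
\Psi(X(\alpha),S(\alpha))\le\Psi(X,S)-\xi. \tag{3.3}
$$

*Proof.* Let $(P,Q)=(v_1/\|R\|)(\mathrm dX,\mathrm dS)$ and $\alpha=tv_1\sqrt\mu/\|R\|$. Then $P+Q=-v_1E/\|E\|$ and

$$
X(\alpha)=\sqrt\mu\,W^{1/2}(V+tP)W^{1/2},\qquad S(\alpha)=\sqrt\mu\,W^{-1/2}(V+tQ)W^{-1/2}. \tag{3.4}
$$

Since $\|P+Q\|=v_1\le1$ and $\langle P,Q\rangle\ge0$, we have

$$
\|P\|^2+\|Q\|^2\le v_1^2,\qquad \langle P,Q\rangle\le\tfrac14\|P+Q\|^2\le\tfrac14 .
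$$

Let $z_1,\dots,z_{2n}$ be the eigenvalues of $V^{-1/2}PV^{-1/2}$ and $V^{-1/2}QV^{-1/2}$. In an orthonormal eigenbasis of $V$, this congruence divides the $(i,j)$ entry by $\sqrt{v_iv_j}\ge v_1$. Hence

$$
\sum_j z_j^2\le1,\qquad \sum_jz_j=\langle V^{-1},P+Q\rangle .
$$

In particular $tz_j\ge-t\ge-\eta$, so $\alpha\in J$ by (3.4).

Now use $\log(1+x)\le x$, together with $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Since $1+\rho/n\le4$, (3.4) gives

$$
\begin{aligned}
\Psi(X(\alpha),S(\alpha))-\Psi(X,S)
&=(n+\rho)\log\Big(1+\frac{t\langle V,P+Q\rangle+t^2\langle P,Q\rangle}{n}\Big)-\sum_j\log(1+tz_j)\\
&\le t\langle G,P+Q\rangle+t^2\Big[\Big(1+\frac\rho n\Big)\langle P,Q\rangle+\sum_jz_j^2\Big]\\
&\le-t\sigma(E)+2t^2\ \le\ -t/4. \qquad\square
\end{aligned}
$$

The *Dikin-type step* is the solution of (2.3) with

$$
R=-U^3/\|U^2\|, \tag{3.5}
$$

which is a negative multiple of $V^3$.

**Theorem 3.** *We have $\sigma(V^3)\ge r\sqrt{K_0}$. Consequently, if $\mathcal K(XS)\le K_0$, the Dikin-type step satisfies (3.3) for some $\alpha\in J$.*

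*Proof.* As in [9], the Cauchy–Schwarz inequality applied to $n=\langle I,V^2\rangle$ gives $\|V^2\|\ge\sqrt n$. Therefore

$$
\langle G,V^3\rangle=\Big(1+\frac\rho n\Big)\|V^2\|^2-n\ \ge\ \frac\rho n\|V^2\|^2\ \ge\ \sqrt{K_0}\,\|V^2\|\ \ge\ \frac{\sqrt{K_0}}{v_n}\|V^3\|,
$$

which is the first claim. If $r^{-2}\le K_0$, the rate is at least $1$ and lemma 2 applies. $\square$

## 4. The Newton centering step

The *Newton centering step* is the solution of (2.3) with

$$
R=\mu U^{-1}-U=-\sqrt\mu\,(V-V^{-1}). \tag{4.1}
$$

This matrix is nonzero when $r<1$.

**Theorem 4.** *If $r<1$, then $\sigma(V-V^{-1})\ge1-r$. Consequently, if $\mathcal K(XS)\ge K_0$, the Newton centering step satisfies (3.3) for some $\alpha\in J$.*

*Proof.* Put $E=V-V^{-1}$. Then $G=E+(\rho/n)V$ and $\langle V,E\rangle=n-n=0$, so $\sigma(E)=v_1\|E\|$. The numbers $v_1-v_1^{-1}$ and $v_n-v_n^{-1}$ are eigenvalues of $E$, and hence

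$$
\sigma(E)\ \ge\ v_1\max\{v_1^{-1}-v_1,\ v_n-v_n^{-1}\}=\max\{1-rv_1v_n,\ v_1v_n-r\}\ \ge\ 1-r.
$$

For the last inequality, take the first entry if $v_1v_n\le1$ and the second otherwise. If $r^{-2}\ge K_0>4$, the rate exceeds $1/2$ and lemma 2 applies. $\square$

## 5. The predictor–corrector algorithm

In our notation, Algorithm 10 of [9] reads as follows.

**Algorithm 5** (Nie and Yuan). The input is a strictly feasible $(X_0,y_0,S_0)$, a tolerance $\varepsilon>0$ and the parameters (1.5). Set $k=0$.

*Step 1.* Put $(X,y,S)=(X_k,y_k,S_k)$. Stop if $\langle X,S\rangle\le\varepsilon$.

*Step 2.* Solve (2.3), taking $R$ from (3.5) if $\mathcal K(XS)\le K_0$ and from (4.1) otherwise.

*Step 3.* Choose a minimizer $\alpha^\star$ of $\Psi(X(\alpha),S(\alpha))$ over $\alpha\in J$.

*Step 4.* Put $(X_{k+1},y_{k+1},S_{k+1})=(X,y,S)+\alpha^\star(\Delta X,\Delta y,\Delta S)$, increase $k$ by one, and return to step 1.

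Every iterate is strictly feasible by (2.3) and (2.5). Section 6 shows that steps 2 and 3 can always be carried out.

**Theorem 6.** *Under assumption 1, every iteration of algorithm 5 reduces $\Psi$ by at least $\xi=\min\{\eta/4,1/32\}$. The algorithm stops after at most $\max\{0,\lceil N\rceil\}$ iterations, where*

$$
N=\frac{\sqrt{K_0n}\,\log(1/\varepsilon)+\Psi(X_0,S_0)-n\log n}{\xi}. \tag{5.1}
$$

*Thus, for fixed $\eta$, it takes $O(\sqrt n\log(1/\varepsilon))$ iterations, up to an additive term that depends on the starting point but not on $\varepsilon$.*

*Proof.* By theorem 3 or theorem 4, some point of $J$ reduces $\Psi$ by at least $\xi$, so the minimizer $\alpha^\star$ does too. If the algorithm reaches the $k$th iterate and does not stop there, (1.4) gives

$$
\rho\log\varepsilon+n\log n<\Psi(X_k,S_k)\le\Psi(X_0,S_0)-k\xi .
$$

Hence $k<N$. $\square$

This proves Theorem 11 of [9]. The explicit bound behind that theorem has the form (5.1), with a different constant $\xi$ and with the larger term $\Psi(X_0,S_0)$ in place of $\Psi(X_0,S_0)-n\log n$. We have not tried to optimize $\xi$. Some dependence on the starting point is unavoidable, because (2.5) implies $\langle X_{k+1},S_{k+1}\rangle\ge(1-\eta)^2\langle X_k,S_k\rangle$.

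## 6. Existence of the search direction and the step-length

For completeness we include two routine checks.

First, (2.3) is solvable. Let $L=\{Z\in\mathcal S^n:\langle A_i,Z\rangle=0,\ 1\le i\le m\}$, and let $\Pi$ be the orthogonal projection onto $L$. Eliminating $\Delta S$ and $\Delta y$ reduces (2.3) to

$$
\Pi\big(\varphi(\Delta X)+W^{-1}\Delta XW^{-1}\big)=\Pi\big(W^{-1/2}RW^{-1/2}\big),\qquad \Delta X\in L. \tag{6.1}
$$

The inner product of the left side with $\Delta X$ is at least $\|W^{-1/2}\Delta XW^{-1/2}\|^2$. The left side is therefore an injective, and hence bijective, linear map of $L$ to itself. So a solution exists, and $\Delta X$ and $\Delta S$ are unique. If the $A_i$ are linearly dependent, any corresponding $\Delta y$ may be used.

Second, the minimum in step 3 is attained, even if $J$ is unbounded. The function $\alpha\mapsto\Psi(X(\alpha),S(\alpha))$ is continuous on $J$, so the set

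$$
J_0=\{\alpha\in J:\Psi(X(\alpha),S(\alpha))\le\Psi(X,S)\}
$$

is closed, and it contains $0$. By (1.4) the gap is bounded on $J_0$, while (2.5) gives

$$
\langle X(\alpha),S(\alpha)\rangle\ge(1-\eta)\max\{\langle X(\alpha),S\rangle,\ \langle X,S(\alpha)\rangle\}. \tag{6.2}
$$

Since $X,S\succ0$, the positive definite matrices $X(\alpha)$ and $S(\alpha)$ are bounded on $J_0$. Also $R\ne0$, so $(\Delta X,\Delta S)\ne(0,0)$. Thus $J_0$ is compact and the minimum is attained.
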